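# Limits to improving model selection by the phi-divergence information criteria in curved trinomial models

Claude

*Autonomous unpublished manuscript*

Ogasawara (2017) introduced information criteria based on the phi-divergence, with higher-order bias corrections, and reported that some of them select the correct model more often than the AIC. We determine how far such improvements can go for data with three categories, when a correctly specified one-parameter model with nonzero curvature competes with the saturated model. No smooth correction of the penalty brings the selection probability within $o(n^{-7/8})$ of its limit. The exponent 7/8 is sharp, in root mean square over sample sizes, at almost every parameter value. Any two of the criteria obey a dichotomy, decided by an explicit arithmetic condition: either their selection probabilities differ by $O(1/n)$ on average, or $n$ times the difference is unbounded both above and below. In Ogasawara's three-category example, each power divergence that he compared with the AIC beats it for a set of sample sizes of density exactly one half, and loses on another such set. An explicit formula reproduces his simulated differences at $n=200$ and $800$.

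Keywords: power divergence; model selection; Akaike information criterion; lattice distribution; Diophantine approximation.

## 1. Introduction

Ogasawara (2017) replaced the log-likelihood ratio in the Akaike information criterion (AIC; Akaike, 1973) by a $\phi$-divergence. He showed that the usual penalty still removes the leading bias, and added a penalty term of order $n^{-1}$. In his simulations, power divergences (Cressie & Read, 1984) with index $\lambda$ between 0.5 and 2 tended to choose the correct model more often than the AIC, and he suggested $\lambda=2/3$ or 1. This raises two questions. How accurately can further corrections control the selection probability? Can one divergence be better than another for all large sample sizes?

Both answers depend on the discreteness of the counts. For a fully specified multinomial distribution, the lattice term in the chi-square approximation goes back to Esseen (1945) and Yarnold (1972). It was studied for other divergences by Siotani and Fujikoshi (1984) and, for three categories, by Assylbekov, Zubov and Ulyanov (2011). Smooth test functions avoid it and give the rate $n^{-1}$ (Gaunt, 2021). Frydenberg and Jensen (1989) found numerically that the Bartlett correction need not help for discrete data. Brown, Cai and DasGupta (2002) analysed oscillations of order $n^{-1/2}$ in binomial coverage probabilities.

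For linear statistics of lattice variables, the size of the oscillation depends on rational approximation of the coefficients. For typical coefficients it is of order $n^{-1+o(1)}$ (see Bobkov, 2018, and the related work of Decrouez & Hall, 2013, and Götze & van Zwet, 2021). When a parameter of a curved model is estimated, the relevant boundary is an arc of length about $n^{1/2}$ with radius of curvature about $n$. Deshouillers and Ubis (2018) showed that the maximal number of lattice points on such flat arcs is governed by rational approximations of the slope. The same mechanism operates below, combined with a Fourier mean-square method in the tradition of Kendall (1948). To our knowledge, neither the sharp error rate nor the comparison between divergences has been obtained when the parameter of a curved model is estimated.

We treat three categories and a correctly specified curved model. Section 2 shows that the best possible exponent for smooth criteria is 7/8, so that the lattice term exceeds the terms addressed by higher-order bias correction. Section 3 compares two criteria. Section 4 applies the results to Ogasawara's simulations. All proofs are in the appendix.

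## 2. The accuracy of the selection probability

Let $\mathbf p=(p_1,p_2,p_3)'$ be the sample proportions from $n$ observations with positive probabilities $\boldsymbol\pi_0=\boldsymbol\pi(\theta_0)$. Model 1 is $\boldsymbol\pi(\theta)$ with scalar $\theta$, and Model 2 is the saturated model. We assume throughout that:

- $\theta_0$ is an interior point, near which $\boldsymbol\pi(\cdot)$ is smooth ($C^\infty$) with nonzero derivative;
- $\boldsymbol\pi(\theta)$ is bounded away from $\boldsymbol\pi_0$ outside each neighbourhood of $\theta_0$;
- the model is *curved* at $\theta_0$, in the sense that $\gamma\ne0$ below.

Number the categories so that Model 1 is locally a graph $\pi_2=f(\pi_1)$. With $x_0=\pi_{01}$ and $y_0=\pi_{02}$, put

$$\alpha=f'(x_0),\qquad \gamma=f''(x_0),\qquad \eta=y_0-\alpha x_0. \tag{2.1}$$

At the point of the model with $\pi_1=x$, let $z_1,z_2,z_3$ be the scores $-f'(x),1,0$ minus their mean, and let $\sigma^2(x)=\sum\pi_kz_k^2$ and $\kappa_3(x)=\sum\pi_kz_k^3$. An omitted argument means $x=x_0$.

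Write $D_\phi(\mathbf p,\boldsymbol\pi)=\sum\pi_k\phi(p_k/\pi_k)$. Let $\phi_1$ and $\phi_2$ be convex and smooth near 1, with $\phi_j(1)=0$ and $\phi_j''(1)>0$. The fitted vector $\hat{\boldsymbol\pi}$ minimizes $D_{\phi_1}$ over Model 1, and $\hat C_\phi=2nD_{\phi_2}(\mathbf p,\hat{\boldsymbol\pi})/\phi_2''(1)$. Consider the rules that select Model 1 when

$$\hat C_\phi<c(\mathbf p,n^{-1}), \tag{2.2}$$

where $c(\cdot,\cdot)$ is smooth near $(\boldsymbol\pi_0,0)$ and $c(\mathbf p,0)\equiv c>0$.

The AIC and Ogasawara's $\phi$IC have $c(\cdot,\cdot)\equiv2$. His corrected criteria M$\phi$IC and M$^*\phi$IC add $n^{-1}$ times a smooth function of $\mathbf p$. Any finite number of further smooth terms of orders $n^{-2},n^{-3},\dots$ is allowed in (2.2), and so are Bartlett-corrected tests. Our results hold for a wider class.

**Definition.** A criterion is *smooth with threshold* $c>0$ if there are a neighbourhood $U$ of $\boldsymbol\pi_0$ and a smooth function $F(x,\varepsilon)$ with

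$$F(x,0)=f(x),\qquad F_\varepsilon(x,0)=\sqrt c\,\sigma(x),$$

such that the following holds for large $n$ and $\mathbf p\in U$. Model 1 is selected if $F(p_1,-n^{-1/2})<p_2<F(p_1,n^{-1/2})$, and is not selected if $p_2$ is outside the closure of this interval.

Let $g_\nu$ denote the $N(0,\nu^2)$ density. Define

$$\begin{gathered}s=\sqrt c\,\sigma,\qquad s_1=\sqrt c\,\sigma'(x_0),\qquad d=sx_0z_1/\sigma^2,\qquad \rho=\gamma d+s_1,\\ \nu^2=\pi_{01}\pi_{02}\pi_{03}/\sigma^2,\qquad A=g_\sigma(s),\qquad t=\tfrac12F_{\varepsilon\varepsilon}(x_0,0)+\tfrac12\gamma d^2+s_1d.\end{gathered} \tag{2.3}$$

For given $c$, only $t$ depends on the criterion. We call it the *offset*.

**Lemma 1.** *The rule (2.2) is smooth with threshold $c$, and its offset is*

$$t=-\frac{c\beta\kappa_3}{6\sigma^2},\qquad \beta=\frac{\phi_2'''(1)}{\phi_2''(1)}. \tag{2.4}$$

For the power divergence, $\beta=\lambda-1$. The offset involves neither $\phi_1$ nor the higher-order part of the penalty.

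Let $P_n$ be the probability of selecting Model 1, and let $P_\infty=\Pr(\chi_1^2\le c)$. For a real sequence $Y_n$ with positive and negative parts $Y_n^\pm$, write

$$\langle Y_n\rangle_N=\frac1N\sum_{N<n\le2N}Y_n,\qquad \operatorname{osc}_N(Y_n)=\min\{\langle Y_n^+\rangle_N,\langle Y_n^-\rangle_N\}.$$

A lower bound for $\operatorname{osc}_N$ forces large values of both signs.

The irrationality exponent $\mu\ge2$ of an irrational $\alpha$ is the supremum of the $\mu'$ for which $|\alpha-a/m|<m^{-\mu'}$ holds for infinitely many fractions $a/m$. For rational $\alpha$ we set $\mu=\infty$. The number $\alpha$ is *badly approximable* if $m^2|\alpha-a/m|$ is bounded away from zero, as it is for quadratic irrationals.

**Theorem 1.** *For a curved trinomial model and any smooth criterion, let $E_N=\langle(P_n-P_\infty)^2\rangle_N^{1/2}$.*

*(i) Whatever the value of $\alpha$,*

$$\limsup_{N\to\infty}N^{7/8}\operatorname{osc}_N(P_n-P_\infty)>0. \tag{2.5}$$

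*(ii) If $\alpha$ is badly approximable, then $E_N\asymp N^{-7/8}$. If $\mu=2$, then $E_N=N^{-7/8+o(1)}$.*

*(iii) In general,*

$$\limsup_{N\to\infty}\frac{\ln E_N}{\ln N}=-\frac12-\frac3{4\mu}. \tag{2.6}$$

Since $\gamma\neq0$, the map $\theta_0\mapsto\alpha$ is a local diffeomorphism. Hence $\mu=2$ at almost every $\theta_0$ satisfying our assumptions. By (2.5), an expansion $P_n=P_\infty+O(n^{-1})$ holds at no such $\theta_0$.

The exponent has a simple origin. Over the range of the data the slope of the model varies by about $n^{-1/2}$. A fraction with denominator $m$ in this range of slopes contributes an oscillation of size $n^{-1/2}m^{-3/2}$, and the smallest such $m$ is typically about $n^{1/4}$.

## 3. The comparison of two criteria

Take two smooth criteria with the same threshold, offsets $t$ and $t'$, and selection probabilities $P_n$ and $P_n'$. Put $\tau=t'-t$ and $\Delta_n=P_n'-P_n$.

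**Theorem 2.** *For a curved trinomial model, the following hold.*

*(i) If $\tau\in\mathbb Z+\alpha\mathbb Z$, then $\langle|\Delta_n|\rangle_N=O(N^{-1})$.*

*(ii) If $\tau\notin\mathbb Z+\alpha\mathbb Z$, then $\limsup N\operatorname{osc}_N(\Delta_n)=\infty$. In particular,*

$$\limsup_{n\to\infty}n\Delta_n=+\infty,\qquad \liminf_{n\to\infty}n\Delta_n=-\infty. \tag{3.1}$$

*(iii) In case (ii), if $\mu=2$, then $\operatorname{osc}_N(\Delta_n)\ge N^{-7/8-o(1)}$ along a sequence of $N$. If $\alpha$ is badly approximable, then $\limsup N^{7/8}\operatorname{osc}_N(\Delta_n)>0$.*

Changing the estimator or adding a higher-order bias correction gives $\tau=0$, and so has an average effect of order at most $N^{-1}$. A change of $\phi_2$ generally falls under (ii). For rational slopes the result is more precise. Let $\psi(u)=u-\lfloor u\rfloor-\frac12$.

**Theorem 3.** *For a curved trinomial model with $\alpha=a/m$ in lowest terms, define*

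$$G(u)=m^{-1}\mathrm E\,\psi\{m(u+\tfrac12\gamma\xi^2+\rho\xi)\},\qquad \xi\sim N(0,\nu^2).$$

*Then every smooth criterion satisfies*

$$P_n=P_\infty+\frac A{\sqrt n}\{G(n\eta+t-s\sqrt n)-G(n\eta+t+s\sqrt n)\}+O(n^{-3/4}), \tag{3.2}$$

*and $\operatorname{osc}_N(P_n-P_\infty)\asymp N^{-1/2}$. If $m\tau\notin\mathbb Z$, then $\operatorname{osc}_N(\Delta_n)\asymp N^{-1/2}$, and each of the sets $\{n:\Delta_n>0\}$ and $\{n:\Delta_n<0\}$ has natural density $1/2$.*

Ogasawara's three-category example is the truncated Poisson model

$$\boldsymbol\pi=\{e^{-\theta},\ \theta e^{-\theta},\ 1-(1+\theta)e^{-\theta}\}'. \tag{3.3}$$

Here $f(x)=-x\ln x$, so $\gamma=-e^{\theta_0}\ne0$ and $\alpha=\theta_0-1$. At his value $\theta_0=1$ we have $\alpha=0$ and $\kappa_3/\sigma^2=1-2/e$. Lemma 1 and Theorems 2 and 3 therefore give the following.

**Corollary 1.** *Consider the $\phi$IC, M$\phi$IC or M$^*\phi$IC with the power divergence of index $\lambda$ as $\phi_2$, and any $\phi_1$ as above.*

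*(i) In a curved trinomial model with $\kappa_3\ne0$, let $\lambda$ lie outside the countable set $(3\sigma^2/\kappa_3)(\mathbb Z+\alpha\mathbb Z)$. Then the criterion selects Model 1 more often than the AIC for infinitely many $n$, and less often for infinitely many $n$.*

*(ii) In model (3.3) with $\theta_0=1$, take two such criteria whose indices do not differ by an integer multiple of $3e/(e-2)=11.35\ldots$. Then each selects Model 1 more often than the other on a set of sample sizes of density $1/2$.*

## 4. Numerical illustration

For (3.3) with $\theta_0=1$ and $c=2$, the constants are

$$\eta=1/e,\quad s=\sqrt{2(e-1)}/e,\quad \rho=0,\quad A\approx0.3043,\quad t=(1-\lambda)(1-2/e)/3.$$

The function $G$ has period 1. With $a_0=(e-2)/(2e-2)$,

$$G(u)=u-a_0-\tfrac12+\sum_{l\ge0}\Pr\{\chi_1^2>(u+l)/a_0\}\qquad(0\le u<1). \tag{4.1}$$

Table 1 compares the leading term of (3.2) with the differences computed from Table 1 of Ogasawara (2017), which used 10,000 replications. No constant has been fitted.

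**Table 1.** 10,000 times the probability of selecting Model 1: $\phi$IC minus AIC

| $n$ | Source | $\lambda=-2$ | $-1$ | $-0.5$ | $0.5$ | $2/3$ | $1$ | $2$ |
|---|---|---|---|---|---|---|---|---|
| 50 | simulation | −10 | −10 | −1 | 3 | 3 | −43 | −93 |
| 50 | (3.2) | 31 | 18 | 10 | −12 | −16 | −26 | −68 |
| 200 | simulation | −85 | −53 | −36 | 35 | 36 | 36 | 12 |
| 200 | (3.2) | −72 | −51 | −32 | 44 | 41 | 35 | 10 |
| 800 | simulation | −27 | −20 | −15 | 17 | 23 | 40 | 58 |
| 800 | (3.2) | −23 | −14 | −8 | 11 | 16 | 32 | 52 |
| 801 | (3.2) | 27 | 17 | 10 | −18 | −33 | −40 | −34 |

At $n=50$ the approximation is still poor, apart from the losses at $\lambda=1$ and 2. At $n=200$ and 800 it gives all fourteen signs and the approximate sizes. The last row is a prediction from the leading term: one additional observation reverses every sign. None of the proofs uses this table.

## 5. Discussion

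In model (3.3) with $\theta_0=1$, the advantage of positive $\lambda$ observed at $n=200$ and 800 does not persist as $n$ grows. Comparisons of criteria for categorical data should therefore be made over blocks of consecutive sample sizes. Moving to an irrational $\theta_0$ typically reduces the oscillation, but by Theorem 1 it cannot reduce it to order $n^{-1}$.

Only the smoothness of Ogasawara's higher-order bias coefficient $b_\Delta$ has been used. This matters because his equation (3.1) needs a correction for some $\phi$. Take $\phi(x)=(x-1)^2/(x+1)$ and the saturated model with $K$ categories. Given the pooled counts of the two samples, each count is hypergeometric, and its variance gives the exact risk $4n(2n-1)^{-1}\{K-1-\sum(1-\pi_{0k})^{2n}\}$. Hence $b_\Delta=1-K$, whereas that equation gives $(1-\sum\pi_{0k}^{-1})/2$. Our results hold with either coefficient.

The theorems concern three categories, a correctly specified curved model and non-randomized smooth criteria. They do not cover Ogasawara's four-category examples or the risk of underfitting. For irrational slopes the upper bounds are averages over $n$, and the exact pointwise order remains open.

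## Appendix

We write $\mathbf e(u)=\exp(2\pi iu)$, and $\|u\|$ for the distance from $u$ to $\mathbb Z$. Constants in $O$, $\ll$ and $\asymp$ may depend on the model, $\theta_0$ and the criteria. Both $n$ and $N$ are large.

### A.1 Proof of Lemma 1

Adding a multiple of $x-1$ to $\phi_j$ does not change the divergence, so assume $\phi_j'(1)=0$. Convexity gives $D_{\phi_1}(\mathbf p,\boldsymbol\pi)\gg|\mathbf p-\boldsymbol\pi|^2$. For $\mathbf p$ near $\boldsymbol\pi_0$, the minimizer is therefore near $\theta_0$, and it is smooth in $\mathbf p$ by the implicit function theorem.

Put $r=p_2-f(p_1)$, so that $\mathbf p-\hat{\boldsymbol\pi}=O(|r|)$. Let hats denote evaluation at $\hat x=\hat\pi_1$, and put

$$L=\sum\hat z_k(p_k-\hat\pi_k)=r+\tfrac12f''(\hat x)(p_1-\hat x)^2+O(|r|^3). \tag{A.1}$$

In the inner product $\sum a_kb_k/\hat\pi_k$, the vector $(\hat\pi_k\hat z_k)$ and the tangent to the model form an orthogonal basis of the vectors with zero sum. The estimating equation shows that the tangential component of $\mathbf p-\hat{\boldsymbol\pi}$ is $O(r^2)$. The other component is $(L\hat\pi_k\hat z_k/\hat\sigma^2)$. Expanding $\phi_2$ gives

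$$Q:=\hat C_\phi/n=\frac{L^2}{\hat\sigma^2}+\frac{\beta\hat\kappa_3L^3}{3\hat\sigma^6}+O(r^4). \tag{A.2}$$

Thus $Q=r^2Q_*$, where $Q_*$ is smooth and equals $\sigma^{-2}(p_1)$ on the model. The equation $r\sqrt{Q_*}=\varepsilon\sqrt{c(\mathbf p,\varepsilon^2)}$ defines a smooth function $p_2=F(p_1,\varepsilon)$. The left side minus the right side is locally increasing in $p_2$, so $F$ has the properties in the Definition.

On this boundary take $p_1=x_0$. Then $x_0-\hat x=\varepsilon d+O(\varepsilon^2)$, and (A.2) gives

$$L=\varepsilon\sqrt c\,\hat\sigma-\varepsilon^2c\beta\kappa_3/(6\sigma^2)+O(|\varepsilon|^3).$$

By (A.1),

$$r=\varepsilon s-\varepsilon^2\{c\beta\kappa_3/(6\sigma^2)+s_1d+\gamma d^2/2\}+O(|\varepsilon|^3),$$

which is (2.4). Q.E.D.

### A.2 Reduction to sums along two parabolas

Let $\varepsilon=n^{-1/2}$. For $j\in\mathbb Z$ and each choice of sign, put

$$u_j=\varepsilon(j-nx_0),\quad w_j=u_j\mp d,\quad B_\pm(j)=n\eta+\alpha j\pm s\sqrt n+t+\tfrac12\gamma w_j^2\pm\rho w_j.$$

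**Lemma 2.** *There are numbers $r_j=O\{\varepsilon(1+|w_j|^3)\}$, depending on $n$ and the sign, such that*

$$\sqrt n(P_n-P_\infty)=A(S_--S_+)+O(\varepsilon),\qquad S_\pm=\varepsilon\sum_jg_\nu(w_j)\psi\{B_\pm(j)+r_j\}.$$

*This remains true if $t$ is replaced by any fixed element of $t+\mathbb Z+\alpha\mathbb Z$.*

Proof. By Hoeffding's inequality we may restrict to $\mathbf p\in U$ and $|u_j|\le\ln n$, where $j=np_1$. Model 1 is then selected when $l=np_2$ satisfies $B_-^*<l\le B_+^*$. Here $B_\pm^*$ is $nF(j/n,\pm\varepsilon)$, changed by an arbitrarily small amount to account for ties. Taylor's formula gives

$$B_\pm^*=n\eta+\alpha j\pm s\sqrt n+q_\pm(u_j)+r_j=B_\pm(j)+r_j,$$

where $q_\pm(u)=\frac12\gamma u^2\pm s_1u+\frac12F_{\varepsilon\varepsilon}(x_0,0)$.

Write $u=u_j$ and $v=\varepsilon(l-ny_0)$. By Stirling's formula, the probability of $(j,l)$ in this band is

$$n^{-1}g(u,v)\big[1+\varepsilon\Omega(u,v)+O\{\varepsilon^2(1+|u|+|v|)^6\}\big],$$

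where $g$ is the limiting normal density and $\Omega$ is an odd polynomial. The remainder contributes $O(n^{-1})$ in total. For $\zeta(l)=n^{-1}g(1+\varepsilon\Omega)$, the Euler–Maclaurin formula gives

$$\sum_{B_-^*<l\le B_+^*}\zeta(l)=\int_{B_-^*}^{B_+^*}\zeta+\psi(B_-^*)\zeta(B_-^*)-\psi(B_+^*)\zeta(B_+^*)+O\Big(\sup|\zeta'|+\int|\zeta''|\Big). \tag{A.3}$$

Call a term negligible if it is $O(\varepsilon^3)$ times a fixed Gaussian function of $u_j$. Such terms sum over $j$ to $O(n^{-1})$. The last term of (A.3) is negligible.

Up to a negligible term, the integral in (A.3) is $\varepsilon I_0(u)+\varepsilon^2I_1(u)$, where

$$\begin{aligned}I_0(u)&=\int_{-s}^sg(u,\alpha u+y)\,dy,\\ I_1(u)&=\int_{-s}^s(g\Omega)(u,\alpha u+y)\,dy+q_+(u)g(u,\alpha u+s)-q_-(u)g(u,\alpha u-s).\end{aligned}$$

Both are Schwartz functions, so their Riemann sums equal their integrals up to $O(\varepsilon^2)$. The function $I_1$ is odd. Under $g$, the variable $v-\alpha u$ has variance $\sigma^2$, so $\int I_0=P_\infty$.

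The covariance of $u$ and $v-\alpha u$ is $x_0z_1$, and the determinant of their covariance matrix is $\pi_{01}\pi_{02}\pi_{03}$. Hence $g(u,\alpha u\pm s)=Ag_\nu(u\mp d)$. It follows that $\zeta(B_\pm^*)=n^{-1}Ag_\nu(w_j)$ up to a negligible term. Extending the sums to all $j$, with $r_j=0$ for the added terms, proves the first assertion.

For a fixed integer $k$ we have $B_\pm(j+k)=B_\pm(j)+k\alpha+O\{\varepsilon(1+|w_j|)\}$ and $\varepsilon\sum_j|g_\nu(w_{j+k})-g_\nu(w_j)|=O(\varepsilon)$. Shifting $j$ and using the periodicity of $\psi$ proves the second assertion. Q.E.D.

### A.3 The Fourier expansion

Let $N<n\le2N$ and $H=\lfloor\sqrt N\rfloor$. We use two published results.

The first is due to Vaaler (1985; see Graham & Kolesnik, 1991, Theorem A.6). There are numbers $J_h=J_{-h}\in[0,1]$, with $J_h=1+O(h^2/H^2)$, such that

$$\Big|\psi(u)+\sum_{1\le|h|\le H}\frac{J_h\mathbf e(hu)}{2\pi ih}\Big|\le\mathcal K(u):=\frac{\sin^2\{\pi(H+1)u\}}{2(H+1)^2\sin^2(\pi u)}. \tag{A.4}$$

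The function $\mathcal K$ is a trigonometric polynomial of degree $H$ with coefficients $O(1/H)$.

The second is van der Corput's inequality (Graham & Kolesnik, 1991, Theorem 2.2). If $|\Phi''|\asymp\Lambda_2$ on an interval of length at most $N$, then $\sum\mathbf e\{\Phi(n)\}\ll N\Lambda_2^{1/2}+\Lambda_2^{-1/2}$ over that interval. With partial summation it gives

$$\big|\langle M(n)\mathbf e(\vartheta n+\omega\sqrt n)\rangle_N\big|\ll\min(1,N^{-1/4}|\omega|^{-1/2}). \tag{A.5}$$

This holds uniformly for real $\vartheta$, for $|\omega|\ll\sqrt N$, and for $M$ with supremum and total variation $O(1)$.

Put $T_\pm(h)=\varepsilon\sum_jg_\nu(w_j)\mathbf e\{hB_\pm(j)\}$, $\chi=2\pi\gamma\nu^2\neq0$ and $\delta=h\alpha-k$. For $h\ge1$, Poisson summation and the Gaussian integral give

$$\begin{aligned}T_\pm(h)&=\sum_{k\in\mathbb Z}\frac{\mathbf e\{n(hy_0-kx_0)+ht\pm\sqrt n(hs+\delta d)\}}{(1-i\chi h)^{1/2}}\exp\Big\{-\frac{2\pi^2\nu^2(\sqrt n\delta\pm h\rho)^2}{1-i\chi h}\Big\}\\&=\sum_{k\in\mathbb Z}M_\pm\exp(i\Theta)\,\mathbf e(\pm\omega\sqrt n),\end{aligned} \tag{A.6}$$

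where, suppressing the subscripts $h,k$,

$$\begin{aligned}M_\pm&=(1+\chi^2h^2)^{-1/4}\exp\Big\{-\frac{2\pi^2\nu^2(\sqrt n\delta\pm h\rho)^2}{1+\chi^2h^2}\Big\},\\ \Theta&=2\pi\{n(hy_0-kx_0)+ht\}+\tfrac12\arctan(\chi h)-\frac{2\pi^2\nu^2\chi h(n\delta^2+h^2\rho^2)}{1+\chi^2h^2},\\ \omega&=hs+\delta\Big(d-\frac{2\pi\nu^2\chi h^2\rho}{1+\chi^2h^2}\Big)=hs+O(|\delta|).\end{aligned} \tag{A.7}$$

The phase $\Theta$ is affine in $n$, the frequency $\omega$ does not depend on $n$, and $M_\pm$ is unimodal in $n$. For some $c_0>0$, the supremum and total variation of $M_\pm$ on $(N,2N]$ are

$$O(h^{-1/2}W_{hk}),\qquad W_{hk}=\exp\{-c_0N(\alpha-k/h)^2\}.$$

We choose $c_0$ so that this also holds with $2\nu$ in place of $\nu$. For $h\le H$ we have $W_{hk}\le\exp(-c_0\delta^2)$, and hence $\sum_kW_{hk}\ll1$.

Let $\Lambda$ be the set of pairs $(h,k)$ with $1\le h\le H$ and $|\alpha-k/h|\le N^{-1/2}\ln N$. The other pairs with $1\le h\le H$ have total weight $O(N^{-10})$ and will be dropped. On $\Lambda$,

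$$\omega=hs\{1+O(N^{-1/2}\ln N)\}. \tag{A.8}$$

Consider $\Sigma_n=\sum_\Lambda y_{hk}M_\pm\exp(\pm i\Theta)\mathbf e(\pm\omega\sqrt n)$, with any fixed choice of the three signs and coefficients $y_{hk}$ independent of $n$. We claim that

$$|\langle\Sigma_n\rangle_N|\ll N^{-1/4}\sum_\Lambda\frac{|y_{hk}|W_{hk}}h,\qquad \langle|\Sigma_n|^2\rangle_N\ll\sum_\Lambda\frac{|y_{hk}|^2W_{hk}}h. \tag{A.9}$$

The first bound follows from (A.5) and (A.8). For the second, expand the square, apply (A.5), and use $2ab\le a^2+b^2$ on the factors $|y_{hk}|h^{-1/2}$. It remains to show that

$$\sum_{(h',k')\in\Lambda}W_{h'k'}\min(1,N^{-1/4}|\omega-\omega'|^{-1/2})\ll1.$$

Group the pairs by the integer $q=\lfloor\delta'\rfloor$. Within a group there is at most one pair for each $h'$, and $\omega'=h's+O(1+|q|)$. The minima in the group therefore sum to $O(1+|q|+N^{-1/4}H^{1/2})=O(1+|q|)$. The weights have Gaussian decay in $q$, which proves (A.9).

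**Lemma 3.** *We have $\sqrt n(P_n-P_\infty)=Z_n+R_n$, where*

$$Z_n=\operatorname{Im}\sum_\Lambda C_{hk}\,\mathbf e(\omega\sqrt n),\qquad C_{hk}=\frac{AJ_h}{\pi h}\{M_+\exp(i\Theta)+M_-\exp(-i\Theta)\},$$

*and*

$$\langle|R_n|\rangle_N\ll N^{-1/2},\qquad\langle R_n^2\rangle_N\ll N^{-1}\ln N,\qquad\max_{N<n\le2N}|R_n|\ll N^{-1/4}.$$

*This remains true if $t$ is replaced by any fixed element of $t+\mathbb Z+\alpha\mathbb Z$.*

Proof. Put $\mathcal K^*(u)=\mathcal K(u)+\mathcal K\{u+1/(2H+2)\}$. The two numerators sum to 1, so $\mathcal K^*(u)\gg(1+H\|u\|)^{-2}$. Consequently

$$|\psi(u+r)-\psi(u)|\le|r|+1\{\|u\|\le|r|\}\ll|r|+(1+H|r|)^2\mathcal K^*(u).$$

Also $(1+H|r_j|)^2g_\nu(w_j)\ll g_{2\nu}(w_j)$. Lemma 2 and (A.4) now give

$$\sqrt n(P_n-P_\infty)=A\sum_{1\le|h|\le H}J_h\frac{T_+(h)-T_-(h)}{2\pi ih}+O(\varepsilon+\mathcal E_++\mathcal E_-), \tag{A.10}$$

where $\mathcal E_\pm=\varepsilon\sum_jg_{2\nu}(w_j)\mathcal K^*\{B_\pm(j)\}\ge0$. Since $T_\pm(-h)=\overline{T_\pm(h)}$, the main term is $Z_n+O(N^{-10})$.

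Each $\mathcal E_\pm$ is a linear combination of the sums $T_\pm(h)$, $|h|\le H$, formed with $2\nu$ in place of $\nu$. Its coefficients are $O(1/H)$ and do not depend on $n$. The term $h=0$ is $O(1/H)$. By (A.9),

$$\langle\mathcal E_\pm\rangle_N\ll H^{-1}(1+N^{-1/4}\ln N),\qquad\langle\mathcal E_\pm^2\rangle_N\ll H^{-2}\ln N.$$

Finally, $T_\pm(h)\ll|h|^{-1/2}$ for $1\le|h|\le H$ gives $\mathcal E_\pm\ll H^{-1/2}$. Q.E.D.

### A.4 Upper and lower bounds

We treat two cases together.

- Case 1: $Y_n=\sqrt n(P_n-P_\infty)$, $D_{hk}=C_{hk}$ and $b_h=1$.
- Case 2: $Y_n=\sqrt n\Delta_n$, $D_{hk}=C'_{hk}-C_{hk}$ and $b_h=\|h\tau\|$. Here $C'_{hk}$ is obtained from $C_{hk}$ by adding $2\pi h\tau$ to $\Theta$.

In both cases $D_{hk}$ is a combination of $M_+\exp(i\Theta)$ and $M_-\exp(-i\Theta)$ with coefficients $O(b_h/h)$ independent of $n$.

**Lemma 4.** *(a) We always have $\langle Y_n^2\rangle_N\ll1$. If $\mu'\ge2$ and $|\alpha-k/h|\gg h^{-\mu'}$ for all fractions, then $\langle Y_n^2\rangle_N\ll N^{-3/(2\mu')}$.*

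*(b) There are positive constants $m_0,c_1,c_2$ with the following property. If $a/m$ is in lowest terms, $m_0\le m\le N^{3/10}$ and $|\alpha-a/m|\le N^{-1/2}$, then*

$$\langle Y_n^2\rangle_N\ll m^{-3}+m^3N^{-3/2},\qquad\operatorname{osc}_N(Y_n)\ge c_1b_mm^{-3/2}-c_2N^{-1/2}. \tag{A.11}$$

Proof. *Upper bounds.* Put $V=\sum_\Lambda b_h^2h^{-3}W_{hk}$, so that $V\ll1$. Lemma 3 and (A.9) give

$$\langle Y_n^2\rangle_N\ll V+N^{-1}\ln N.$$

For a fraction $k/h$ put $T=\sqrt N|\alpha-k/h|$. Suppose that every member of a set of reduced fractions satisfies $h\ge h_0/(1+T)$. We claim that these fractions, together with their unreduced forms, contribute

$$O(h_0^{-3}+h_0^{-1}N^{-1/2}) \tag{A.12}$$

to $V$. Indeed, distinct fractions with $L\le h<2L$ are at least $1/(4L^2)$ apart. So for each integer $q\ge1$, only $O(1+L^2N^{-1/2})$ of them have $q-1\le T<q$. Summing $h^{-3}$ over dyadic $L\ge h_0/q$ gives $O(q^3h_0^{-3}+qh_0^{-1}N^{-1/2})$. The weight is at most $\exp\{-c_0(q-1)^2\}$, so we may sum over $q$. Unreduced forms multiply the bound by at most $\sum l^{-3}$. This proves (A.12).

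Under the hypothesis in (a), take $h_0\asymp N^{1/(2\mu')}$ for all fractions. This proves (a).

In (b), any fraction $k/h\ne a/m$ satisfies $1/(hm)\le(1+T)N^{-1/2}$. So (A.12) applies to these fractions with $h_0=\sqrt N/m$. The remaining pairs are $(lm,la)$, and $b_{lm}\le\min(1,lb_m)$. Therefore

$$V\ll m^{-3}\min(1,b_m^2\ln N)+m^3N^{-3/2}+m/N. \tag{A.13}$$

Both $m/N$ and $N^{-3/4}$ are weighted geometric means of $m^{-3}$ and $m^3N^{-3/2}$. The upper bound in (A.11) follows.

*Three coefficients cannot all be small.* We may assume $b_m>0$. Use the subscript $l$ for the pair $(lm,la)\in\Lambda$, $l=1,2,3$. For these pairs $\sqrt n|\delta|/h\le\sqrt2$, so $M_\pm\asymp m^{-1/2}$. Also $J_h\ge1/2$. By (A.7), there is $\Theta^*=\Theta^*(n)$ such that

$$\Theta_l=l\Theta^*+(\pi/4)\operatorname{sgn}\chi+O(1/m). \tag{A.14}$$

We show that, if $m_0$ is large enough, then for every $n\in(N,2N]$,

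$$|D_1|^2+|D_2|^2+|D_3|^2\gg b_m^2m^{-3}. \tag{A.15}$$

In Case 1, $|\operatorname{Re}D_l|\gg m^{-3/2}|\cos\Theta_l|$. Since $2\Theta_1-\Theta_2=\pm\pi/4+O(1/m)$, the angles $\Theta_1$ and $\Theta_2$ cannot both be within $\pi/16$ of $\pi/2+\pi\mathbb Z$.

In Case 2, put $\tilde\Theta_l=\Theta_l+\pi lm\tau$. Then $|\operatorname{Re}D_l|\gg m^{-3/2}\|lm\tau\|\,|\sin\tilde\Theta_l|$. By the triangle inequality, some $l\in\{2,3\}$ has $\|lm\tau\|\ge\|m\tau\|/2$. For this $l$, (A.14) gives $l\tilde\Theta_1-\tilde\Theta_l=\pm(l-1)\pi/4+O(1/m)$. So $\tilde\Theta_1$ and $\tilde\Theta_l$ cannot both be within $\pi/20$ of $\pi\mathbb Z$. This proves (A.15).

*Lower bound.* Put $\tilde Z_n=\operatorname{Im}\sum_\Lambda D_{hk}\mathbf e(\omega\sqrt n)$ and $\mathcal R=N^{-1/4}(V\ln N)^{1/2}$. Fix $l\le3$ and let $h=lm$. Every other pair $(h',k')\in\Lambda$ has $h'\ne h$, because $hN^{-1/2}\ln N=o(1)$. By (A.8), it also has $|\omega'-\omega_l|\gg|h'-h|$. For all pairs, $\omega'+\omega_l\gg h'+h$. Hence (A.5) gives

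$$\big\langle\tilde Z_n\overline{D_l}\,\mathbf e(-\omega_l\sqrt n)\big\rangle_N=\frac{\langle|D_l|^2\rangle_N}{2i}+O\Big(\frac{b_m}{m^{3/2}N^{1/4}}\sum_\Lambda\frac{b_{h'}h'^{-3/2}W_{h'k'}}{(1+|h'-h|)^{1/2}}\Big).$$

By the Cauchy–Schwarz inequality the error is $O(b_mm^{-3/2}\mathcal R)$. The left side is $O(b_mm^{-3/2}\langle|\tilde Z_n|\rangle_N)$. Summing over $l$ and using (A.15), we obtain

$$\langle|\tilde Z_n|\rangle_N+\mathcal R\gg b_mm^{-3/2}.$$

The first bound in (A.9) and the Cauchy–Schwarz inequality give $|\langle\tilde Z_n\rangle_N|\ll\mathcal R$. By (A.13) and $m\le N^{3/10}$,

$$\mathcal R\ll b_mm^{-3/2}N^{-1/4}\ln N+N^{-1/2}.$$

Finally, $\tilde Z_n^\pm=(|\tilde Z_n|\pm\tilde Z_n)/2$, and $\langle|Y_n-\tilde Z_n|\rangle_N\ll N^{-1/2}$ by Lemma 3. This proves the lower bound in (A.11). Q.E.D.

### A.5 Proof of Theorem 3

In (A.6), a term with $\delta\ne0$ has $|\delta|\ge1/m$. For $h\le H$, the weights $W_{hk}$ of these terms sum over $k$ to $O(h^2/N)$. They contribute $O(N^{-1/4})$ to (A.10).

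A term with $\delta=0$ occurs exactly when $m$ divides $h$. It equals

$$\mathbf e\{h(n\eta+t\pm s\sqrt n)\}\,\mathrm E\,\mathbf e(hX),\qquad X=\tfrac12\gamma\xi^2+\rho\xi,$$

and is $O(|h|^{-1/2})$. Replacing $J_h$ by 1 and extending the sum over these terms to all $h\ne0$ costs $O(H^{-1/2})$. The function $G$ is continuous, with the absolutely convergent Fourier series

$$G(u)=-\sum_{h\ne0,\ m\mid h}\frac{\mathbf e(hu)\,\mathrm E\,\mathbf e(hX)}{2\pi ih}.$$

With the uniform bound on $R_n$, this proves (3.2).

In Case 1 put $G_0(u)=G(u+t)$. In Case 2, with $m\tau\notin\mathbb Z$, put $G_0(u)=G(u+t')-G(u+t)$. Then

$$Y_n=A\,\Gamma(n\eta,s\sqrt n)+o(1),\qquad\Gamma(u,v)=G_0(u-v)-G_0(u+v).$$

We show that $\Gamma(u,\cdot)$ has only countably many zeros for each $u$. Suppose $\gamma>0$; for $\gamma<0$, exchange left and right below. The density $p_X$ of $X$ vanishes to the left of $x_*=-\rho^2/(2\gamma)$, and

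$$p_X(x_*+y)=C_1y^{-1/2}\exp\{-y/(\gamma\nu^2)\}\cosh(C_2\sqrt y)\qquad(y>0)$$

with $C_1>0$. Outside a discrete set, $G'(u)=1-m^{-1}\sum_{l\in\mathbb Z}p_X(l/m-u)$. Hence $\partial\Gamma/\partial v$ is a constant plus $f_1(v)+f_2(v)$. Here $f_1$ is a series of terms $\pm m^{-1}p_X(v+\text{const})$, and $f_2$ is a series of terms $\pm m^{-1}p_X(-v+\text{const})$. By their exponential decay, both series are real analytic between their singular points.

Suppose that $\partial\Gamma/\partial v$ vanishes on an interval $(v_1,v_2)$ containing no singular point. Let $v_*\ge v_2$ be the next singular point of $f_2$. The terms of $f_1$ that are nonzero on $(v_1,v_2)$ have a sum $\tilde f_1$ that is analytic on $(v_1,\infty)$. By analytic continuation, $\tilde f_1+f_2$ is constant on $(v_1,v_*)$. But exactly one term of $f_2$ is unbounded as $v\uparrow v_*$; in Case 2 this uses $m\tau\notin\mathbb Z$. This is a contradiction. Thus $\Gamma(u,\cdot)$ is analytic and nonconstant between consecutive singular points, and its zeros are countable.

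By Weyl's criterion and (A.5), the empirical distribution of $(n\eta,s\sqrt n)$ on $(\mathbb R/m^{-1}\mathbb Z)^2$ converges to that of an independent pair $(u^*,v^*)$. Here $v^*$ is uniform, and $u^*$ is uniform on the closed subgroup generated by $\eta$. The convergence holds both over $n\le N$ and over $N<n\le2N$.

The function $\Gamma$ is continuous and odd in $v$. Therefore the bounded sequence $Y_n$ has the limiting distribution of $A\Gamma(u^*,v^*)$, which is symmetric and has no atom at zero. The sets $\{Y_n>0\}$ and $\{Y_n<0\}$ have density $1/2$, and $\langle Y_n^\pm\rangle_N$ tend to a common positive limit. Q.E.D.

### A.6 Proofs of Theorems 1 and 2

Theorem 2(i) follows from the last assertion of Lemma 3, since the same $Z_n$ can be used for both criteria. For rational $\alpha$, the other relevant assertions follow from Theorem 3, because $\mathbb Z+\alpha\mathbb Z=m^{-1}\mathbb Z$.

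Let $\alpha$ be irrational, with continued fraction convergents $a_j/m_j$. Recall that $|\alpha-a_j/m_j|<1/(m_jm_{j+1})$.

*Theorem 1(i).* Apply Lemma 4(b) with $m=m_j$ and $N=m_j^4$. It gives $\operatorname{osc}_N(Y_n)\gg N^{-3/8}$.

*Theorem 1(ii).* Given $N$, take the least $j$ with $m_jm_{j+1}\ge\sqrt N$. If $\alpha$ is badly approximable, consecutive denominators have bounded ratios, so $m_j\asymp N^{1/4}$. If $\mu=2$, then $m_{j+1}=m_j^{1+o(1)}$, so $m_j=N^{1/4+o(1)}$. Both bounds follow from (A.11).

*Theorem 1(iii).* Lemma 4(a) gives the upper bound, on letting $\mu'\downarrow\mu$ when $\mu$ is finite. For $\mu=2$ the lower bound is in (ii). If $2<\mu'<\mu$, there are infinitely many reduced fractions with $|\alpha-a/m|\le m^{-\mu'}$. With $N=\lfloor m^{2\mu'}\rfloor$, (A.11) gives $E_N\gg N^{-1/2-3/(4\mu')}$. Let $\mu'\uparrow\mu$.

*Theorem 2(ii) and (iii).* If $\tau\notin\mathbb Z+\alpha\mathbb Z$, then

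$$\|m_j\tau\|>\frac{m_j}{4m_{j+1}}\quad\text{for infinitely many }j. \tag{A.16}$$

This fact is known (see Kraaikamp & Liardet, 1991), and we include its short proof. Suppose that (A.16) fails, and let $k_j$ be the integer nearest to $m_j\tau$. Write $m_{j+1}=q_jm_j+m_{j-1}$, where $q_j\le m_{j+1}/m_j$ is the partial quotient. For large $j$, the integer $k_{j+1}-q_jk_j-k_{j-1}$ has absolute value at most $3/4$, and so is zero. Thus $k_j$ eventually satisfies the same recurrence as $m_j$ and $a_j$. Since $m_ja_{j+1}-m_{j+1}a_j=\pm1$, there are integers $u,v$ with $k_j=um_j+va_j$ for large $j$. Dividing by $m_j$ and letting $j\to\infty$ gives $\tau=u+v\alpha$, a contradiction.

For $j$ as in (A.16), take $m=m_j$ and $N=(m_jm_{j+1})^2$. Then $m\le N^{1/4}$, and Case 2 of (A.11) gives

$$\operatorname{osc}_N(\sqrt n\Delta_n)\ge(c_1m_j^{1/2}/4-c_2)N^{-1/2}.$$

Hence $N\operatorname{osc}_N(\Delta_n)\gg m_j^{1/2}\to\infty$, which proves (ii). For (iii), note that $m_j^{1/2}=N^{1/8-o(1)}$ when $\mu=2$, and $m_j^{1/2}\asymp N^{1/8}$ when $\alpha$ is badly approximable. Q.E.D.

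## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In B. N. Petrov & F. Csáki (Eds.), *Proceedings of the 2nd international symposium on information theory* (pp. 267-281). Budapest: Akadémiai Kiadó.

Assylbekov, Z. A., Zubov, V. N., & Ulyanov, V. V. (2011). On approximating some statistics of goodness-of-fit tests in the case of three-dimensional discrete data. *Siberian Mathematical Journal, 52*, 571-584.

Bobkov, S. G. (2018). Central limit theorem and Diophantine approximations. *Journal of Theoretical Probability, 31*, 2390-2411.

Brown, L. D., Cai, T. T., & DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. *The Annals of Statistics, 30*, 160-201.

Cressie, N., & Read, T. R. C. (1984). Multinomial goodness-of-fit tests. *Journal of the Royal Statistical Society, B, 46*, 440-464.

Decrouez, G., & Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli, 19*, 1268-1293.

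Deshouillers, J.-M., & Ubis, A. (2018). Integral points on convex curves. arXiv:1810.01154.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Mathematica, 77*, 1-125.

Frydenberg, M., & Jensen, J. L. (1989). Is the 'improved likelihood ratio statistic' really improved in the discrete case? *Biometrika, 76*, 655-661.

Gaunt, R. E. (2021). Bounds for the chi-square approximation of the power divergence family of statistics. arXiv:2107.00535.

Götze, F., & van Zwet, W. R. (2021). An expansion for a discrete non-lattice distribution. arXiv:2103.12018.

Graham, S. W., & Kolesnik, G. (1991). *Van der Corput's method of exponential sums*. Cambridge: Cambridge University Press.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quarterly Journal of Mathematics, 19*, 1-26.

Kraaikamp, C., & Liardet, P. (1991). Good approximations and continued fractions. *Proceedings of the American Mathematical Society, 112*, 303-309.

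Ogasawara, H. (2017). *A family of the information criteria using the phi-divergence for categorical data* (Discussion Paper No. 188). Center for Glocal Strategy, Otaru University of Commerce.

Siotani, M., & Fujikoshi, Y. (1984). Asymptotic approximations for the distributions of multinomial goodness-of-fit statistics. *Hiroshima Mathematical Journal, 14*, 115-124.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society, 12*, 183-216.

Yarnold, J. K. (1972). Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. *The Annals of Mathematical Statistics, 43*, 1566-1580.
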